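# Reduced Error Pruning of branching programs has approximation threshold $2^n/n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well Reduced Error Pruning of branching programs over $n$ variables can be approximated in polynomial time. The ratio $\max\{1,\delta 2^n/n\}$ is achievable for every $\delta>0$, and no ratio $o(2^n/n)$ is achievable unless the randomized Exponential Time Hypothesis fails. The previous lower bound, due to Nock, Elomaa and Kääriäinen, was $\log^{1-\delta}n$. Assuming only $\mathrm{P}\neq\mathrm{NP}$, we exclude the ratios $2^{(1-\delta)n}$ for general programs and $n^{1-\delta}$ for $\mu$-branching programs. Both exponents are optimal. Read-once programs admit the ratio $O(2^{n/2})$ but, under the Exponential Time Hypothesis, no ratio $2^{o(n)}$.

*Keywords:* Branching program; Reduced Error Pruning; Inapproximability; Approximation algorithms; Expanders

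## 1. Introduction and definitions

A *branching program* (BP) over $n$ Boolean variables is a directed acyclic graph with a single root. Each internal node tests a variable and has one outgoing arc for each of its two values. Each leaf carries a class, 0 (negative) or 1 (positive). An *example* is an observation in $\{0,1\}^n$ together with a class. The observation determines a path from the root to a leaf, and the example is misclassified if that leaf carries the other class. A BP is *read-once* if no path tests a variable twice. It is a *$\mu$-BP* if no two nodes test the same variable.

To *prune* a BP is to turn some internal nodes into leaves. We let the new leaves carry any class. Requiring the majority class gives an equivalent problem, since relabeling by majority never increases the error. Reduced Error Pruning asks for the pruning that does best on a given sample. It was introduced for decision trees, where it is easy [20]. Interest in the case of BPs comes from their use in boosting [16]. We follow the formulation of [19]:

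- *Name*: Minimal Branching Program Reduced Error Pruning (MBPREP);
- *Instance*: a BP $P$ over $n$ variables and a set $E$ of examples with nonnegative rational weights of sum 1;
- *Feasible solutions*: the prunings $P'$ of $P$;
- *Cost function*: the total weight $\varepsilon(P')$ of the examples that $P'$ misclassifies.

We write $\varepsilon^*$ for the optimum. An algorithm has ratio $\rho$ if it returns a pruning of error at most $\rho\varepsilon^*$. Scaling does not affect ratios, so we leave weights unnormalized. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

Elomaa and Kääriäinen [10] showed that MBPREP is APX-hard. Nock, Elomaa and Kääriäinen [19] reduced Set Cover to it. They excluded the ratio $\log^{1-\delta}n$, even for $\mu$-BPs, unless $\mathrm{NP}\subseteq\mathrm{TIME}(|I|^{O(\log\log|I|)})$, where $|I|$ is the input length. Combined with the later Set Cover bound of [9], their reduction makes a ratio $\Omega(\log n)$ NP-hard. We know of no stronger result on MBPREP.

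The closest related problem is to find a lightest satisfying assignment of a monotone circuit of size $S$. It is NP-hard to approximate within $2^{\log^{1-o(1)}S}$ [8] (see also [1]), and ratios $S^{o(1)}$ are excluded under parameterized hypotheses [11], building on [17]. Polynomial lower bounds are known under the Dense-vs-Random conjecture [7], and for a variant whose circuits may contain negations [22].

We use the Exponential Time Hypothesis (ETH) [15] and the following statement, which is implied by the randomized version of ETH [6,15].

**(H)** There is no constant $c$ such that, for every fixed $k$, a bounded-error randomized algorithm detects $k$-cliques in $M$-vertex graphs in time $O(M^c)$.

The table lists our results on polynomial-time ratios. The positive constants $\delta$ and $c$ are arbitrary.

| Programs | Achievable | Excluded if $\mathrm P\ne\mathrm{NP}$ | Also excluded |
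|---|---|---|---|
| all BPs | $\max\{1,\delta2^n/n\}$ | $2^{(1-\delta)n}$ | $o(2^n/n)$, under (H) |
| read-once BPs | $3\cdot2^{n/2}$ | $2^{c\sqrt n}$ | $2^{o(n)}$, under ETH |
| $\mu$-BPs | $2n+1$ | $n^{1-\delta}$ | |

The main result is the threshold $2^n/n$. Its hard instances have $\Theta(2^n)$ examples, so it can also be read as a threshold $|E|/\log|E|$. It rests on (H), whereas the third column strengthens the bounds of [19] under a weaker hypothesis than the one used there.

## 2. A tight gap for MBPREP

Our reduction starts from the following problem, for a fixed $k\ge2$.

- *Name*: $k$-CLIQUE;
- *Instance*: a simple graph $G$ on a set $\Gamma$ of $M$ vertices;
- *Question*: does $G$ have $k$ pairwise adjacent vertices?

In this section, constants hidden by asymptotic notation may depend on $k$. The exponent of the running time does not.

**Theorem 1.** *For every $k\geq2$ there are a constant $c_k>0$ and a randomized algorithm that, in time $O(M^6)$, maps $G$ to a number $\theta>0$ and an instance of* MBPREP *with $n\ge\frac12\log M$ variables, such that:*

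1. *if $G$ has a $k$-clique, then $\varepsilon^*\le\theta$;*
2. *otherwise, $\varepsilon^*>c_k(2^n/n)\,\theta$ with probability $1-o(1)$.*

**Proof.** We first express pruning as a marking process. We then turn $G$ into a constant number of tests on sets. A clique gives a set of constant size that survives all the tests. Without a clique, every set of size up to $\sqrt M$ loses a constant fraction of its members to some test. Finally, we make the marking process run the tests repeatedly, using only $O(\sqrt M\log M)$ examples in all.

*The marking process.* A *relay system* consists of:

- a set $\Omega$ of *elements*, each with a class;
- a subset $B\subseteq\Omega$ of *cheap* elements, and a *target* $e^*\in\Omega\setminus B$;
- a sequence of nonempty subsets of $\Omega$, called *stations*.

Given $A\subseteq B$, mark the elements of $A$ and go through the stations once, in order. A station *fires* if all its positive members are marked or all its negative members are marked. All its members then become marked. The set $A$ is *feasible* if the target is marked at the end.

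Consider a pair $(P,E)$ in which $P$ has a distinguished internal node for each station, and $E$ consists of the elements and some pairs of *guards*. It *realizes* the system if the following hold.

- Each element visits exactly the station nodes of the stations that contain it, in order. The target is the only element that $P$ misclassifies.
- Guards visit no station node, and $P$ classifies them correctly. The two guards of a pair have opposite classes and visit the same internal nodes. Every internal node other than a station node is visited by a pair.

As in [19], we use light and heavy examples. Cheap elements have weight 1, and all other examples have weight $|B|+1$.

**Lemma 2.** *In a realization, a feasible set of size $a$ yields a pruning of error at most $a$, and a pruning of error $a\le|B|$ yields a feasible set of size $a$. Every relay system has a realization with $n=\lceil\log|\Omega|\rceil+2$ variables and $O(2^n)$ nodes per station.*

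**Proof.** Let $A$ be feasible. Just before a station fires, its unmarked members all have the same class. Prune its node and give it that class, or any class if all members are already marked. An element outside $A$ that belongs to a firing station stops at the first such station, where it was unmarked, and is classified correctly. The other elements outside $A$ are never marked, so they differ from $e^*$. They and the guards are classified correctly, as in $P$.

Conversely, a pruning of error $a\le|B|$ misclassifies a set $A$ of $a$ cheap elements and nothing else. It prunes only station nodes, since otherwise some pair of guards would stop at a common leaf. We claim that every pruned station fires when we start from $A$. Consider a member whose class differs from the station's new label. Either it stops at an earlier pruned station, and is marked by induction, or it is misclassified and lies in $A$. This proves the claim. The target is classified correctly, so it stops at a pruned station and is marked.

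To build a realization, give the elements distinct names $y\in\{0,1\}^{n-2}$ and the observations $(y,0,0)$. For every $y\in\{0,1\}^{n-2}$, add the guards $(y,1,0)$ and $(y,1,1)$, of classes 0 and 1. Call variable $n-1$ the *flag*.

Take a sequence of complete decision trees on the name variables, one for each station and a final one. In the tree of a station, exit $y$ leads to the next tree unless $y$ names a member of the station. In that case it leads to a test of the flag, which sends value 1 to the next tree and value 0 to the station node. The station node also tests the flag. Its 0-arc leads to the next tree, and its unused 1-arc to a leaf.

In the final tree, each exit leads to a test of the flag. Value 0 leads to the leaf required for the element with that name, or to any leaf if there is no such element. Value 1 leads to a node that outputs the last variable. This is a realization. □

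*Random functions.* Let $g_1,\dots,g_R$ be functions from a finite set $U$ to $[Q]$. For $Z\subseteq U$, put
$$g(Z)=\{(r,g_r(z)):r\in[R],\ z\in Z\}.$$
The family is *$(c,\eta)$-expanding* if $|g(Z)|\ge(1-\eta)R|Z|$ whenever $|Z|\le c$. For $c\le Q$, independent uniformly random functions fail to be $(c,\eta)$-expanding with probability at most
$$\sum_{s\ge1}\xi^s,\qquad\text{where }\ \xi=|U|\bigl(2(c/Q)^\eta\bigr)^R.\tag{1}$$
This is the usual union bound. Fix a set of size $s\le c$ and reveal its $Rs$ values one at a time. Each repeats an earlier value of the same function with conditional probability at most $c/Q$. Hence more than $\eta Rs$ repetitions occur with probability at most $2^{Rs}(c/Q)^{\eta Rs}$.

*The tests.* By adding isolated vertices, assume that $M$ is a large power of 4. Put
$$\ell=\sqrt M,\qquad\alpha=\frac1{40k^3},\qquad D=8/\alpha .$$
Draw random functions $h_1,\dots,h_D:\Gamma^2\to\Gamma$. By (1), with $\xi=2^DM^{-2}$, they are $(\ell,\alpha)$-expanding with probability $1-o(1)$.

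Think of a clique as written on a tape of length $k$. We retain the vertex under the head, a hash value for each side of the head, and one more vertex in a register. Such hash chains are familiar from authentication and memory checking [4,18]. Hashing was used to create gaps in [17], and constraints satisfied by lists of values are studied in [12].

A *frame* is a word $F$ of length $k$ over $[D]\cup\{*\}$ with exactly one star. The position of the star is its *head*. A *view* is a pair $(F,j)$ with $j\in[k]$. A *record* of this view is a tuple $(a,u,b,v)\in\Gamma^4$ such that $v=u$ if $j$ is the head of $F$, and $v$ is adjacent to $u$ in $G$ otherwise. Its *core* is $(a,u,b)$. Records of different views are regarded as different objects.

Frames $F$ and $F'$ with heads $i$ and $i+1$ are *adjacent* if they agree outside positions $i$ and $i+1$. Let $r=F'_i$ and $r'=F_{i+1}$.

- A core $(a,u,b)$ at $F$ has the *key* $(h_r(a,u),\,b)$ towards $F'$.
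- A core $(a',u',b')$ at $F'$ has the *key* $(a',\,h_{r'}(b',u'))$ towards $F$.

Views are joined by two kinds of *links*. On each link, the records of both ends have a *signature* in $\Gamma^3$.

- The views $(F,j)$ and $(F,j')$, for $j\neq j'$, are linked. The signature is the core.
- The views $(F,j)$ and $(F',j)$, for adjacent frames, are linked. The signature is the key towards the other frame, together with $v$.

A *token* is a pair consisting of a link and a member of $\Gamma^3$. Let $U$ be the set of all records and tokens, which we call *items*. Let the constant $W$ be the number of views plus the number of links. Then $M^3\le|U|\le WM^4$.

For each link $L$ and each of its ends $\tau$, define a partial map $f$ on $U$. It sends a record of $\tau$ to the token formed by $L$ and the record's signature on $L$. It is undefined on the tokens of $L$, and it fixes all other items. Call these maps $f_1,\dots,f_J$. For $X\subseteq U$, put
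$$f[X]=\bigcup\bigl\{\{z,f(z)\}:z\in X,\ f(z)\in X\bigr\}.$$
This subset of $X$ is monotone in $X$. It is obtained by deleting the records of $\tau$ whose token is absent from $X$, and the tokens of $L$ that come from no record of $\tau$ in $X$. Let $\beta=\alpha/(4W)$.

**Lemma 3.** *If $G$ has a $k$-clique, then some set $X^*$ of $W$ items satisfies $f_j[X^*]=X^*$ for all $j$. If $G$ has none and $h$ is $(\ell,\alpha)$-expanding, then for every $X$ with $|X|\le\ell$ there is a $j$ with $|f_j[X]|\le(1-\beta)|X|$.*

**Proof.** Let $x_1,\dots,x_k$ be a clique, and fix a vertex $o$. For a frame $F$ with head $i$, compute $a_F$ from $a=o$ by the updates $a\leftarrow h_{F_t}(a,x_t)$ for $t=1,\dots,i-1$. Compute $b_F$ in the same way for $t=k,k-1,\dots,i+1$. Choose the record $(a_F,x_i,b_F,x_j)$ in view $(F,j)$. The two records chosen at the ends of any link have the same signature. These records and their tokens form $X^*$.

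For the second statement, suppose that $|X|\le\ell$ and that every map deletes fewer than $\beta|X|$ items. We find a clique.

Let $X_\tau$ be the set of records of view $\tau$ in $X$, and let $\lambda=\max_\tau|X_\tau|$. Each link has at most $\lambda+\beta|X|$ tokens in $X$. Thus $|X|\le W(\lambda+\beta|X|)$, which gives $0<|X|\le2W\lambda$. If a signature occurs at one end of a link but not at the other, then one of the link's two maps deletes a record or token with that signature. Since $2\beta|X|\le\alpha\lambda$, we obtain:

$(*)$ *On a link with ends $\tau$ and $\sigma$, at most $\alpha\lambda$ signatures occur in $X_\tau$ but not in $X_\sigma$.*

We can now move the head in two ways. We describe moves to the right, from a frame $F$ with head $i<k$. Moves to the left are symmetric.

For the first kind of move, group the records of $X_{F,j}$ by $(b,v)$. Apply expansion to the pairs $(a,u)$ in each group, sum over the groups, and average over $r$. For some $r$ there are at least $(1-\alpha)|X_{F,j}|$ distinct triples $(h_r(a,u),b,v)$. Let $F'$ be the adjacent frame with head $i+1$ and $F'_i=r$. By $(*)$,
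$$|X_{F',j}|\ge|X_{F,j}|-2\alpha\lambda .$$

For the second kind, suppose that $X_{F,j}$ has $y$ distinct cores, and group these by $b$. The same argument gives an adjacent frame $F'$ towards which they have at least $y-\alpha\lambda$ distinct keys. By $(*)$, at least $y-2\alpha\lambda$ of these keys also occur in $X_{F',j}$. In particular, $X_{F',j}$ has at least $y-2\alpha\lambda$ distinct cores.

Start from a view $(F,j_0)$ with $\lambda$ records. Bring the head to $j_0$ by moves of the first kind. There $v=u$, so distinct records have distinct cores. By moves of the second kind, bring the head to 1 and then sweep it to $k$. Let $F^1,\dots,F^k$ be the frames of this last sweep, and write $X_{i,j}$ for $X_{F^i,j}$.

We made fewer than $3k$ moves, so $X_{i,j_0}$ and $X_{i+1,j_0}$ share at least $(1-6k\alpha)\lambda$ keys. Keys depend only on cores. Applying $(*)$ to the links between $(F^i,j_0)$ and $(F^i,j)$, we see that every $X_{i,j}$ has at least $(1-7k\alpha)\lambda$ distinct keys towards each neighbor of $F^i$ in the sweep.

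Call a record of $X_{i,j}$ *good* if:

(a) towards each neighbor of $F^i$ in the sweep, no other record of $X_{i,j}$ has the same key;

(b) on each link to another of the $k^2$ views $(F^{i'},j')$, its signature occurs in $X_{i',j'}$.

Since $|X_{i,j}|\le\lambda$, at most $14k\alpha\lambda$ of its records violate (a) for a given neighbor. The records satisfying (a) have distinct signatures on each of the at most $k+1$ links in (b). By $(*)$, at most $(k+1)\alpha\lambda$ of them violate (b). The number of bad records in all $k^2$ sets is therefore at most
$$30k^3\alpha\lambda=\tfrac34\lambda<(1-7k\alpha)\lambda\le|X_{1,1}|.$$

Consider the tree rooted at $(F^1,1)$ formed by the links from $(F^i,1)$ to $(F^{i+1},1)$ and to $(F^i,j)$, $j>1$. For each good record and each child of its view, fix a record of $X$ in that child with the same signature. Distinct good records of a view receive distinct records. Follow these choices from each record of $X_{1,1}$, stopping at bad records. No record is reached from two starting points. Hence some starting point reaches only good records $z_{i,j}\in X_{i,j}$, one for each $(i,j)$.

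The record $z_{i,j}$ has the core of $z_{i,1}$. So its $u$-entry is a vertex $u_i$ independent of $j$, and $z_{i,j}$ and $z_{i+1,j}$ have the same key towards each other. By (b), some record of $X_{i+1,j}$ has both the key and the $v$-entry of $z_{i,j}$. By (a), that record is $z_{i+1,j}$. Thus the $v$-entry of $z_{i,j}$ is a vertex $v_j$ independent of $i$.

The definition of a record now gives $v_j=u_j$, and shows that $u_i$ is adjacent to $v_j$ for $i\ne j$. So $u_1,\dots,u_k$ is a clique. □

*Running the tests.* Fix a constant $\eta\in(0,1/3)$ so small that $\kappa=1/(1-3\eta)$ satisfies
$$\kappa^{2J}(1-\beta)\le1-\beta/2 .$$
In particular, $\kappa^J\le2$. Put $\nu_i=(\ell/2)(1-\beta/2)^i$, let $i_0$ be the least index with $\nu_{i_0}<1$, and let $T=Ji_0=O(\log M)$. There will be $T$ *steps*. For $0\le i<i_0$, *epoch* $i$ consists of the steps $iJ+j$ with $j\in[J]$, and step $iJ+j$ uses the map $f_j$.

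We store sets of items in Bloom filters [3], analyzed through expansion in the spirit of [5]. Let $R=2\lceil\log|U|\rceil$. A *filter of capacity $c$* is a new family of $R$ random functions $U\to[Q]$, where $Q$ is the least power of two with $Q\ge4^{1/\eta}c$. Its *cells* form a private copy of $[R]\times[Q]$. By (1), it is $(c,\eta)$-expanding except with probability $O(1/|U|)$.

For each step $t$ of epoch $i$, take filters $\Phi_{t-1}$ and $\Psi_t$ of capacity $\lceil3\nu_i\rceil$. Take one more filter $\Phi_T$ of capacity 1. With probability $1-o(1)$, all of them are expanding. Define a relay system as follows.

- The elements are the cells of all filters and the target. The cells of $\Phi_t$ and $\Psi_t$ have class $t\bmod2$, and the target has class $(T+1)\bmod 2$.
- The cheap elements are the cells of $\Phi_0$.
- The steps contribute stations in the order $t=1,\dots,T$. If step $t$ uses $f$, then for each $z$ in the domain of $f$, in any order, it contributes
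$$\Phi_{t-1}(\{z,f(z)\})\ \cup\ \Phi_t(\{z,f(z)\})\ \cup\ \Psi_t(\{z\}).$$
- Last come the stations $\{e,e^*\}$, one for each cell $e$ of $\Phi_T$.

A station can also fire backwards, marking new cells of $\Phi_{t-1}$. The purpose of $\Psi_t$ is to make this rare.

**Lemma 4.** *If $G$ has a $k$-clique, there is a feasible set of size at most $RW$.*

**Proof.** Start from $\Phi_0(X^*)$. If $\Phi_{t-1}(X^*)$ is marked before step $t$, then all stations of that step with $z,f(z)\in X^*$ fire. They mark $\Phi_t(f[X^*])=\Phi_t(X^*)$. So some cell of $\Phi_T$ is eventually marked, and then so is the target. □

**Lemma 5.** *Suppose that $G$ has no $k$-clique and that $h$ and all filters are expanding. Then no set of size at most $R\ell/2$ is feasible.*

**Proof.** Start from such a set. We use the following notation.

- $Ra_t$ is the number of marked cells of $\Phi_t$ just after step $t$. Initially, $a_0\le\nu_0$.
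- $X_t$ is the union of the sets $\{z,f(z)\}$ over the stations that fire in step $t$, where $f$ is the map of that step.
- $Y_t$ is the set of items whose cells in $\Phi_{t-1}$ are all marked just after step $t$.

No cell of $\Phi_t$ or $\Psi_t$ is marked before step $t$. Hence
$$a_t\le|X_t|,\qquad X_t\subseteq f[Y_t]\subseteq Y_t,\qquad X_t\subseteq Y_{t+1}\ \ (t<T).\tag{2}$$
Let $c$ be the capacity of $\Phi_{t-1}$ and $\Psi_t$. We claim that
$$\kappa a_{t-1}<c\quad\Longrightarrow\quad|Y_t|\le\kappa a_{t-1}.\tag{3}$$

Write $a=a_{t-1}$. Consider a moment in step $t$ at which $s\le c$ of its stations have fired, and suppose that $b$ of them marked a new cell of $\Phi_{t-1}$. Each of these $b$ stations fired because all its cells of the other class were marked, so it marked no new cell of $\Psi_t$. Expansion of $\Psi_t$ gives $(1-\eta)Rs\le R(s-b)$, that is, $b\le\eta s$.

Thus at most $R(a+2\eta s)$ cells of $\Phi_{t-1}$ are marked. They include all cells of the $s$ items $z$ whose stations fired. Expansion of $\Phi_{t-1}$ gives $(1-\eta)s\le a+2\eta s$, or $s\le\kappa a<c$. So the number of firings never reaches $c$, and these bounds still hold at the end of the step. The number of marked cells of $\Phi_{t-1}$ is then at most
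$$R(a+2\eta\kappa a)=(1-\eta)R\kappa a .$$
By expansion, every subset of $Y_t$ of size at most $c$ has size at most $\kappa a<c$. This proves (3).

Now let $t=iJ$ with $i<i_0$, and assume that $a_t\le\nu_i$. Since $\kappa^J\nu_i<\lceil3\nu_i\rceil$, induction with (2) and (3) gives
$$|Y_{t+j}|\le\kappa^j\nu_i\quad(1\le j\le J),\qquad|Y_{t+j+1}|\le\kappa|X_{t+j}|\quad(1\le j<J).$$
For $j<J$, both $Y_{t+j}$ and $Y_{t+j+1}$ contain $X_{t+j}$. It follows that
$$|Y_{t+j+1}\setminus Y_{t+j}|\le(\kappa-1)\kappa^j\nu_i .$$
The union $Y$ of $Y_{t+1},\dots,Y_{t+J}$ therefore has size at most $\kappa^J\nu_i\le\ell$. Lemma 3 provides an index $j$ with
$$|X_{t+j}|\le|f_j[Y]|\le(1-\beta)\kappa^J\nu_i .$$
Each later step of the epoch increases this size by a factor of at most $\kappa$. Hence
$$a_{t+J}\le|X_{t+J}|\le(1-\beta)\kappa^{2J}\nu_i\le\nu_{i+1}.$$

After the last epoch, $|X_T|<1$. So no cell of $\Phi_T$ is marked, and no station containing the target fires. □

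Realize the system as in Lemma 2, and let $\theta=RW$. If $G$ has a $k$-clique, then $\varepsilon^*\le\theta$. Otherwise, since $|B|>R\ell/2$, we have $\varepsilon^*>R\ell/2$ with probability $1-o(1)$. The gap is thus $\ell/(2W)$.

The capacities decrease geometrically from one epoch to the next, so $\ell\le|\Omega|=O(R\ell)=O(\ell\log M)$. Consequently, $n\ge\frac12\log M$ and $2^n/n=O(\ell)$. This gives the constant $c_k$. There are $O(M^4\log M)$ stations, so the program has $O(M^5)$ nodes and can be written down in the stated time. Theorem 1 follows. □

**Theorem 6.** *Under* (H), *and hence under randomized* ETH, *no polynomial-time algorithm approximates* MBPREP *within $o(2^n/n)$. This includes bounded-error randomized algorithms.*

**Proof.** Fix $k$ and run such an algorithm on the instance of Theorem 1. For all large $M$, its ratio is below $c_k2^n/n$. Comparing the error of its answer with $c_k(2^n/n)\theta$ decides $k$-CLIQUE with bounded error. The running time is $O(M^c)$ with $c$ independent of $k$, contrary to (H). □

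## 3. Hard gaps from deterministic reductions

We now treat the weaker hypothesis $\mathrm P\ne\mathrm{NP}$ and the restricted classes of programs. The reductions pass through the following problem [1,8].

- *Name*: Minimum Monotone Satisfying Assignment;
- *Instance*: a circuit $C$ of AND and OR gates of unbounded fan-in;
- *Feasible solutions*: the sets $A$ of inputs that make $C$ true when set to 1;
- *Cost function*: $|A|$.

The optimum is denoted by $\mathrm{opt}(C)$, and is infinite if there is no solution. The size of $C$ counts inputs, gates and wires. An OR gate with no inputs is false.

**Theorem 7.** *Let $\delta,c>0$. Unless $\mathrm P=\mathrm{NP}$,* MBPREP *has no polynomial-time approximation within*

1. *$2^{(1-\delta)n}$ on general BPs;*
2. *$n^{1-\delta}$ on $\mu$-BPs;*
3. *$2^{c\sqrt n}$ on read-once BPs.*

*Under* ETH, *it has no polynomial-time approximation within $2^{o(n)}$ on read-once BPs.*

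**Proof.** We first translate circuits into programs, and then construct circuits with a large gap.

**Lemma 8.** *A monotone circuit of size $S$ and depth $d\geq1$ can be converted in polynomial time into a relay system whose cheap elements are the inputs and whose feasible sets are the solutions of the circuit. The system can be realized in polynomial time by a BP with $2^n=O(S)$, by a $\mu$-BP with $n=O(S)$, and by a read-once BP with $n=O(d\log S)$.*

**Proof.** Use balanced trees to reduce fan-in and fan-out to two. The size remains $O(S)$, and the depth becomes $O(d\log S)$. Create a positive element $e_g$ for each input or gate $g$. The element of the output gate is the target.

An AND gate $g$ has one *rule*, whose premises are its inputs. An OR gate $g$ has one rule for each input, with that input as its premise. Process the rules by increasing depth of $g$. For each rule, create a new negative element $e^-$ and a new positive element $e^+$, and append the stations
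$$\{e_f:f\text{ is a premise}\}\cup\{e^-\},\qquad\{e^-,e^+,e_g\}.$$
The first fires exactly when the premises are marked, and the second fires exactly when the first does. Hence the marking process evaluates the circuit. There are $O(S)$ elements, so Lemma 2 gives the first realization.

Each rule shares elements with $O(1)$ other rules. By greedy coloring, we may list the rules of each depth in $O(1)$ batches of disjoint rules. The stations then form $O(d\log S)$ consecutive layers, each consisting of disjoint stations.

For each element, place a *switch* node before each station node on its route and before its final leaf. One arc of the switch leads to that destination. The other leads to a common node $\omega$, whose arcs lead to leaves 0 and 1. One arc of each station node enters a binary tree with at most three exits, leading to the next switches of its members. Its other arc leads to a leaf. At the root, put a balanced binary tree with an exit to the first switch of each element and an exit to each of the small trees.

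For every switch, route a pair of guards from the root to that switch, avoiding station nodes, and then to $\omega$, where they separate. These routes cover all internal nodes other than station nodes.

The graph has $O(S)$ nodes and depth $O(d\log S)$. Giving each internal node its own variable yields a $\mu$-BP. Indexing its variable by its longest distance from the root yields a read-once BP. In both cases, every prescribed route is followed by some observation. □

**Lemma 9.** *Let $\varphi$ be a 3-CNF formula with $m$ variables. Let $k\ge2$ be a power of two dividing $m$, let $s\ge1$, and let $p\ge2sm$ be prime. In time polynomial in $p^s$, $2^{m/k}$ and $|\varphi|$, one can build a monotone circuit $C$ with $p^s$ inputs and depth $O(\log k)$ such that*
$$\mathrm{opt}(C)\le2kp\ \text{ if $\varphi$ is satisfiable},\qquad\mathrm{opt}(C)\ge\Bigl(\frac p{2sm}\Bigr)^s\ \text{ otherwise}.$$

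**Proof.** Split the variables into $k$ equal blocks, and place these at the leaves of a complete binary tree. Identify each tree node with the set $I$ of variables below it. For $x\in\{0,1\}^I$, let $f_x(Y)=\sum_{i\in I}x_iY^{i-1}$. Let $\gamma$ generate $\mathbb F_p^*$. For $y\in\mathbb F_p$, put
$$w_y(x)=\bigl(f_x(y),f_x(\gamma y),\dots,f_x(\gamma^{s-1}y)\bigr)\in\mathbb F_p^s .$$
The circuit has one input $\langle b\rangle$ for each $b\in\mathbb F_p^s$.

Choose a prime $q$ with $kmp^{4s}<q\le2kmp^{4s}$. For $r\in\mathbb F_q$, let $H_r(x)=f_x(r)\bmod q$. An *observable* is either one of the maps $w_y$ or, for a clause $K$, the map $o_K$ counting the literals of $K$ that $x$ makes true. Observables and the maps $H_r$ are additive under concatenation of assignments.

For each node $I$, all $r,a\in\mathbb F_q$, each observable $o$ and each possible value $b$ of $o$, we define a gate $V(I,r,a,o,b)$. If $I$ is a leaf, let
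$$V(I,r,a,o,b)=\bigvee_{\substack{x\in\{0,1\}^I\\H_r(x)=a,\ o(x)=b}}\ \bigwedge_{y\in\mathbb F_p}\langle w_y(x)\rangle .$$
If $I$ has children $I_0$ and $I_1$, let
$$V'(I,r,a,o,b)=\bigvee_{\substack{a_0+a_1=a\\b_0+b_1=b}}V(I_0,r,a_0,o,b_0)\wedge V(I_1,r,a_1,o,b_1),$$
$$V(I,r,a,o,b)=V'(I,r,a,o,b)\wedge\bigwedge_{y\in\mathbb F_p}\ \bigvee_{b'\in\mathbb F_p^s}\bigl(V'(I,r,a,w_y,b')\wedge\langle b'\rangle\bigr).$$
The output is
$$\bigwedge_r\ \bigvee_a\ \bigwedge_K\ \bigvee_{b=1}^3V([m],r,a,o_K,b).$$

If $x$ satisfies $\varphi$, set to 1 the at most $2kp$ inputs $\langle w_y(x|_I)\rangle$. By induction, all gates $V(I,r,H_r(x|_I),o,o(x|_I))$ are true, and so is the output.

Conversely, let $A\subseteq\mathbb F_p^s$ be a solution with $|A|<h^s$, where $h=\lfloor p/(sm)\rfloor\ge p/(2sm)$. Put
$$L_I=\{x\in\{0,1\}^I:w_y(x)\in A\text{ for all }y\}.$$
We first show that $|L_I|<p^s$, by the argument for folded Reed–Solomon codes of [13,14]. Some nonzero polynomial $\Lambda$ over $\mathbb F_p$, in $s$ variables and of degree below $h$ in each, vanishes on $A$. For $x\in L_I$, the polynomial $\Lambda(f_x(Y),\dots,f_x(\gamma^{s-1}Y))$ has degree below $p$ and has $p$ roots, so it is zero. In the field $\mathbb F_p[Y]/(Y^{p-1}-\gamma)$ we have $f_x(\gamma^jY)=f_x(Y)^{p^j}$. The distinct field elements $f_x$ are therefore roots of $\Lambda(Z,Z^p,\dots,Z^{p^{s-1}})$. This polynomial is nonzero and has degree below $p^s$, which gives the bound.

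Two distinct assignments to $I$ collide under $H_r$ for fewer than $m$ values of $r$. By the choice of $q$, some $H_r$ is injective on $L_{I_0}\times L_{I_1}$ for every internal node $I$. Fix this $r$. We claim that if $V(I,r,a,o,b)$ is true, then some $x\in L_I$ has $H_r(x)=a$ and $o(x)=b$.

The claim holds at the leaves by definition. At an internal node, induction gives every true gate $V'(I,r,a,o,b)$ a witness $x\in L_{I_0}\times L_{I_1}$ with $H_r(x)=a$ and $o(x)=b$. By injectivity, $a$ determines $x$. So all true $V'$-gates in the definition of $V(I,r,a,o,b)$ have the same witness, and the conjunction over $y$ places it in $L_I$. This proves the claim.

At the root, injectivity likewise makes the witnesses of all clauses equal. This common assignment satisfies $\varphi$. □

By Lemmas 2 and 8, these gaps pass to MBPREP, since the lower bound on $\mathrm{opt}(C)$ does not exceed the number of inputs. It remains to choose parameters. We may assume that $m$ is large and that $\varphi$ has $O(m^3)$ clauses.

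For NP-hardness, pad $m$ to a power of two and take $k=m$. Let $s\ge5$ be a constant, and let $p$ be a prime in $[m^s,2m^s]$. The optimum is at most $p^2$ in one case and at least $p^{s-2}$ in the other. The circuit has size at most $p^{c_0s}$ for an absolute constant $c_0$. Its read-once realization has $n=O(\log m\cdot s\log p)=O(\log^2p)$, again with an absolute constant. For large $s$, the gap $p^{s-4}$ exceeds $2^{c\sqrt n}$. This proves item 3.

For items 1 and 2, we use the self-improvement of [1]. Replace every input of $C$ by a separate copy of $C$, and continue until there are $t$ levels of copies. Both the optimum and the number of inputs are raised to the power $t$. The size is $S\le tp^{s(t+c_0)}$. For sufficiently large constants $s$ and $t$, the gap $p^{(s-4)t}$ is at least $S^{1-\delta/2}$. The realizations with $2^n=O(S)$ and $n=O(S)$ give the two claims.

For the last claim, fix a power of two $k$ and pad $m$ to a multiple of $k$. Take $s=2$ and a prime $p$ in $[2^{m/k},2^{m/k+1}]$. For large $m$, the gap is at least $\sqrt p$, the size is $p^{O(1)}$, and the read-once realization has $n=O(\log k\log p)$. A ratio $2^{o(n)}$ is then $p^{o(1)}$. It would solve 3SAT in time $2^{O(m/k)}$, with a constant in the exponent that is independent of $k$. This contradicts ETH and completes the proof of Theorem 7. □

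## 4. Approximation algorithms for MBPREP

**Theorem 10.** MBPREP *can be approximated in deterministic polynomial time within*

1. *$\max\{1,\delta2^n/n\}$ on general BPs, for every fixed $\delta>0$;*
2. *$2n+1$ on $\mu$-BPs;*
3. *$3\cdot2^{n/2}$ on read-once BPs.*

**Proof.** Discard examples of weight zero and merge identical ones, so that $N=|E|\le2^{n+1}$. All three algorithms use a procedure $\mathcal G(\theta)$, similar to the greedy construction of decision lists [21]. It visits the internal nodes in topological order and considers the examples that still reach the current node. If the lighter class among them weighs at most $\theta$, it prunes the node and labels it with the other class.

**Lemma 11.** *If $\theta\ge\varepsilon^*$ and $P$ has $s$ internal nodes, then $\mathcal G(\theta)$ has error at most $\varepsilon^*+s\theta$.*

**Proof.** We show by induction that $\mathcal G(\theta)$ prunes every node pruned in an optimal solution $P^*$. By the induction hypothesis, the examples reaching such a node during the run also reach it in $P^*$. Those that disagree with its label in $P^*$ weigh at most $\varepsilon^*\le\theta$, so the node is pruned. Consequently, errors at original leaves are also errors of $P^*$. Each new leaf contributes at most $\theta$. □

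For item 2, try $\theta=0$ and all values $2^iw_{\min}$ up to twice the total weight, where $i\ge0$ and $w_{\min}$ is the least weight. One of them lies in $[\varepsilon^*,2\varepsilon^*]$, and $s\le n$.

Call a set of examples *consistent* if some pruning classifies all of them correctly. By Lemma 11, running $\mathcal G(0)$ on a set decides whether it is consistent and, if so, finds such a pruning. It therefore suffices to find a light set whose removal from $E$ leaves a consistent set.

For item 1, assume that $E$ is inconsistent and $N\ge2$. Sort $E$ by nonincreasing weight, and guess the first example misclassified by $P^*$. From that example on, cut the list into at most $b$ consecutive blocks of at most $\lceil N/b\rceil$ examples. Guess which blocks contain an error of $P^*$, and remove them. The remainder is consistent.

The first removed block weighs at most $\lceil N/b\rceil$ times its first example. Each later removed block weighs at most $\lceil N/b\rceil$ times an error in the preceding removed block. So the removed weight is at most $2\lceil N/b\rceil\varepsilon^*$. With $b=\lceil(8/\delta)\log N\rceil$, we can try all $N2^b$ guesses in polynomial time. The ratio is at most $\delta2^{n-1}/n+2$, which is at most $\delta2^n/n$ once $n$ exceeds a constant depending on $\delta$. For smaller $n$, try all subsets of $E$.

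For item 3, we show that every inconsistent set $E'$ has an efficiently computable inconsistent subset $K$ of size at most $3\cdot2^{n/2}$. The *level* of a node is its longest distance from the root. Internal nodes have levels $0,\dots,n-1$, and at most $2^d$ nodes have level $d$.

Run $\mathcal G(0)$ on $E'$. Some example $e$ reaches an original leaf of the wrong class. Start with $K=\{e\}$. For $d=n-1,\dots,0$, *select* the nodes of level $d$ on the paths of the current members of $K$. These nodes were not pruned in the run, because each current member reaches an original leaf or a node of greater level. So both classes reach each selected node. Add at most one example per selected node to $K$, so that members of $K$ of both classes reach it in the run.

Level $d$ at most doubles $K$ and adds at most $2^d$ examples. Hence
$$|K|\le1+\sum_{d=0}^{n-1}\min\{2^{n-1-d},2^d\}\le3\cdot2^{n/2}.$$
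Every selected node is visited by two members of $K$ of opposite classes, all of whose earlier nodes are selected too. A pruning that prunes selected nodes therefore errs on $K$ at one of least level among them. A pruning that prunes none errs on $e$. So $K$ is inconsistent.

Now apply the local-ratio method [2]. Subtract the least weight $\Delta$ in $K$ from every member of $K$, and remove the examples whose weight becomes zero. Repeat until the remainder is consistent, which takes at most $N$ rounds. Each round lowers the optimum by at least $\Delta$ and the total weight by at most $3\cdot2^{n/2}\Delta$. The original weight of the removed examples is thus at most $3\cdot2^{n/2}\varepsilon^*$. □

Theorems 6 and 10 together locate the threshold.

**Corollary 12.** *Under randomized* ETH, MBPREP *is approximable in polynomial time within $\max\{1,\delta2^n/n\}$ for every fixed $\delta>0$, and within no ratio $o(2^n/n)$.*

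For the restricted classes, our bounds leave open the constant in the exponent for read-once BPs and a factor $n^{o(1)}$ for $\mu$-BPs.
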